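\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{design}{D}

\newcommand{\pd}{P_{\mathrm{data}}}
\newcommand{\pemp}{P^{\mathrm{emp}}_n}
\newcommand{\hP}{\hat P}
\newcommand{\hX}{\widehat X}
\newcommand{\hv}{\hat v}
\newcommand{\hvmc}{\hat v^{\mathrm{mc}}_{n,m}}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fW}{\mathbb W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\sN}{\mathscr N}
\newcommand{\sT}{\mathscr T}
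\newcommand{\one}{\mathbf 1}
\newcommand{\diff}{\mathrm d}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}

\title{An Elementary Proof of the Intrinsic-dimension\\ Generalization Bound for Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching is mostly applied to data whose intrinsic dimension is believed to be far below the ambient one. Chakraborty, Berthet and Bartlett recently showed that its error reflects this structure. A suitably sized ReLU network, trained on $n$ samples and run through a stochastic sampler, generates a law whose Wasserstein-$p$ distance from the target is $\cO\big(n^{-1/d}+n^{-1/(2p)}\log^{1/(2p)}(1/\xi)\big)$ with probability at least $1-\xi$, for every $d$ above the upper Wasserstein dimension of the target. Their proof relies on uniqueness for the Fokker--Planck equation, Girsanov's theorem and deep network approximation theory. In this paper, we give a short proof of the same theorem, with the same estimators, sampler and hyperparameters, that needs none of these tools. We compare each step of the sampler with an explicit Gaussian mixture that follows the interpolation path exactly, and we approximate the velocity field by one piecewise linear interpolant in space and time. The only results used without proof are textbook inequalities on relative entropy and concentration.
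\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,albergo} learns a distribution by regressing a velocity field along a path from Gaussian noise to the data. A basic statistical question is whether its error is governed by the ambient dimension $D$ or by the intrinsic dimension of the target. \citet{kunkel} related flow matching to kernel density estimation and obtained intrinsic rates on single-chart manifolds. \citet{cbb} proved a high-probability bound in the Wasserstein-$p$ distance for every $p\ge1$ and every target on the unit cube, with an exponent determined by the Wasserstein dimension of \citet{weed}. Later work treats gradient descent training at the ambient rate \citep{anand} and targets with smooth densities \citep{gaojiao}. These results concern other estimators, and the original proof of the theorem of \citet{cbb} is the only one we know of.

That proof takes a long route through continuous time. It derives a continuity equation by Fourier inversion, constructs a stochastic differential equation (SDE), and identifies its marginals through uniqueness for the Fokker--Planck equation. Girsanov's theorem then compares this SDE with the sampler, and the resulting discretization error is bounded using increment estimates and exact formulas for the derivatives of the velocity field. On the approximation side, a deep network theorem is invoked at each time step. The networks so obtained are clipped, localized, and joined by time gates and approximate multiplication.

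Both the training loss and the sampler, however, live on a finite time grid, and we show that the sampler can be analyzed there. We keep the outline of \citet{cbb}: compare the generated law with a smoothed empirical measure in Kullback--Leibler (KL) divergence, then pass to the Wasserstein distance. The closest precedent for our treatment of the sampler is \citet{reeves}, who analyze diffusion sampling in discrete time using a comparison process and moment matching; see also \citet{li}. Their comparison process is that of stochastic localization, which ties the noise level to the path. Here the path is general and the noise level is an arbitrary constant. We therefore use the marginal-preserving kernels of \citet{ddim}, whose free variance can be set equal to the variance of a sampler step.

\paragraph{Summary of Contributions}
We prove the main theorem of \citet{cbb} in full, for both of its estimators. Three steps account for the simplification.
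\begin{itemize}
\item \textbf{The sampler without stochastic calculus.} A Gaussian mixture with nearby centers is very close to the Gaussian with the same mean. This fact and a first-order Taylor expansion replace all of the continuous-time analysis. No regularity of either the true or the learned velocity field enters this step.
\item \textbf{A sharper passage from KL to Wasserstein.} At truncation level $M$, we replace the term $M\,\KL^{1/(2p)}$ of the original proof by $\KL^{1/(2p)}+M\,\KL^{1/p}$. It then suffices to make the KL divergence as small as the square root of what was required before.
\item \textbf{One interpolant of constant depth.} With this weaker requirement, ordinary piecewise linear interpolation in $(x,t)$ fits within the prescribed network size. It is automatically bounded and needs no gating, clipping or multiplication.
\end{itemize}

\section{Background and Problem Setting}

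\subsection{Notations and Definitions}
The Euclidean norm is $\|\cdot\|$, and $u_+=u\vee0$. We write $A\lesssim A'$ or $A=\cO(A')$ when $|A|\le CA'$, and $A\asymp A'$ when this holds in both directions. The constant $C$ may depend on $D$, $p$, $d$, the target, the schedule and the noise level, but never on $n$, $\xi$ or the sample. The Wasserstein distance $\fW_p(\nu,\nu')$ is the infimum of $(\E\|U-V\|^p)^{1/p}$ over couplings of $U\sim\nu$ and $V\sim\nu'$. The truncation $\sT_M(\nu)$ is the image of $\nu$ under $T(x)=x\one\{\|x\|\le M\}$.

\begin{defn}[Neural networks]\normalfont
A ReLU network of depth $L'$ alternates affine maps $\Real^{N_{i-1}}\to\Real^{N_i}$, $1\le i\le L'$, with the coordinatewise map $u\mapsto u_+$. Here $N_0=D+1$ and $N_{L'}=D$. The class $\mathcal{RN}(W,L,B,K)$ consists of the networks $v$ with $L'\le L$, with $\sum_iN_iN_{i-1}\le W$, with all weights and biases in $[-B,B]$, and with $\sup_z\|v(z)\|_\infty\le K$.
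\end{defn}

\subsection{Flow-matching}
Let $\pemp$ be the empirical measure of observations $x_1,\dots,x_n$ from $\pd$. Except in Lemma~\ref{lem:emp} and its proof, all expectations are conditional on these observations. Fix a schedule $\alpha_t,\beta_t\in[0,1]$, twice differentiable on $[0,1)$, with $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$. For independent $X_0\sim\cN(0,I_D)$ and $X_1\sim\pemp$, put $X_t=\alpha_tX_1+\beta_tX_0$ and $P_t=\Law(X_t)$. With
\[
w_t=\dot\beta_t/\beta_t,\qquad g_t=\dot\alpha_t-\alpha_tw_t,
\]
we have $\dot X_t=w_tX_t+g_tX_1$. The velocity field $v_\star(x,t)=\E(\dot X_t\mid X_t=x)$ is therefore
\begin{equation}\label{eq:vstar}
v_\star(x,t)=w_tx+g_t\,\mu(x,t),\qquad \mu(x,t)=\E(X_1\mid X_t=x).
\end{equation}
Take a grid $t_k=kh$, $0\le k\le N$, that stops early at $t_N=1-\delta$, and a network class $\cV$. Let $\E_m$ denote the average over $m$ independent copies of $(X_0,X_1)$. The two estimators are (measurably chosen) minimizers
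\[
\hv_n\in\operatorname*{argmin}_{v\in\cV}\ h\sum_{k<N}\E\|v(X_{t_k},t_k)-\dot X_{t_k}\|^2,
\qquad
\hvmc\in\operatorname*{argmin}_{v\in\cV}\ h\sum_{k<N}\E_m\|v(X_{t_k},t_k)-\dot X_{t_k}\|^2 .
\]
Since $v_\star$ is a conditional expectation, the first objective differs by a constant from the excess risk
\[
\cE(v)=h\sum_{k<N}\E\|v(X_{t_k},t_k)-v_\star(X_{t_k},t_k)\|^2 .
\]

\paragraph{Stochastic Sampling}
Fix $\sigma>0$ and put $\gamma_t=\sigma^2/(2\beta_t^2)$, $a_t=1+\gamma_t\alpha_t/g_t$ and $b_t=\gamma_t\dot\alpha_t/g_t$. These coefficients satisfy
\begin{equation}\label{eq:ab}
a_tw_t-b_t=w_t-\gamma_t,\qquad a_tg_t=g_t+\gamma_t\alpha_t .
\end{equation}
Given a field $v$, the sampler of \citet{cbb} starts from $\hX_0\sim\cN(0,I_D)$. On $[t_k,t_{k+1}]$ it has drift $a_{t_k}v(\hX_{t_k},t_k)-b_t\hX_t$ and diffusion coefficient $\sigma$. Explicitly, with independent $\zeta_k\sim\cN(0,I_D)$,
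\begin{equation}\label{eq:sampler}
\hX_{t_{k+1}}=A_k\hX_{t_k}+q_k\,a_{t_k}v(\hX_{t_k},t_k)+s_k\zeta_k ,
\end{equation}
where, writing $e_k(u)=\exp\big(-\int_u^{t_{k+1}}b_t\,\diff t\big)$,
\[
A_k=e_k(t_k),\qquad q_k=\int_{t_k}^{t_{k+1}}e_k(u)\,\diff u,\qquad s_k^2=\sigma^2\int_{t_k}^{t_{k+1}}e_k(u)^2\,\diff u .
\]
We denote the law of $\hX_{t_k}$ by $\hP_{t_k}(v)$.

\subsection{Intrinsic Data Dimension}
Let $\sN_\epsilon(\nu,\tau)$ be the least number of $\ell_\infty$-balls of radius $\epsilon$ whose union has $\nu$-measure at least $1-\tau$.

\begin{defn}[Upper Wasserstein dimension, \citealp{weed}]\label{def:dim}\normalfont
\[
d_p^\ast(\nu)=\inf\bigg\{s>2p:\ \limsup_{\epsilon\downarrow0}\frac{\log\sN_\epsilon\big(\nu,\epsilon^{sp/(s-2p)}\big)}{\log(1/\epsilon)}\le s\bigg\}.
\]
\end{defn}

\section{Theoretical Analyses}

\subsection{Main Result and Inference}
The hypotheses are those of \citet{cbb}.

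\begin{assumption}\label{a1}
The observations $x_1,\dots,x_n$ are independent draws from a law $\pd$ on $[0,1]^D$.
\end{assumption}

\begin{design}\label{a2}
There are constants $\kappa_1,\kappa_3>0$ and $\kappa_2\ge0$ such that, on $[0,1-\delta]$:
\begin{itemize}
\item[(a)] each of $|w_t|$, $|g_t|$, $a_t^2$, $|b_t|$, $\beta_t^{-1}$, $|\dot w_t|$, $|g_t\,\partial_t(\alpha_t/\beta_t^{2})|$, $|\dot g_t|$ and $\alpha_tg_t^2/\beta_t^{2}$ is $\cO(\delta^{-\kappa_1})$;
\item[(b)] $\alpha_t$, $\beta_t$ and $a_t$ are Lipschitz with constant $\cO(\delta^{-\kappa_2})$;
\item[(c)] $1-\alpha_{1-\delta}$ and $\beta_{1-\delta}$ are $\cO(\delta^{\kappa_3})$.
\end{itemize}
\end{design}

The list in (a) is the original one in shorter notation.\footnote{In expanded form, $\dot w=\ddot\beta/\beta-(\dot\beta/\beta)^2$, $\ g\,\partial_t(\alpha/\beta^2)=\beta^{-4}(\beta^2\dot\alpha^2-3\alpha\beta\dot\alpha\dot\beta+2\alpha^2\dot\beta^2)$, and $\dot g=\ddot\alpha-\alpha\ddot\beta/\beta-\dot\alpha\dot\beta/\beta+\alpha\dot\beta^2/\beta^2$. The comma between the first two of these is missing in the printed list of \citet{cbb}; their proof uses the two bounds separately, as does ours.} The conditions cover, for instance, $\alpha_t=t$ with $\beta_t=1-t$ or $\beta_t=\sqrt{1-t^2}$.

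\begin{theorem}[Main Theorem of \citealp{cbb}]\label{main}
Let $p\ge1$ and $d>d_p^\ast(\pd)$, and let Assumption~\ref{a1} and D~\ref{a2} hold. Take $\cV=\mathcal{RN}(W,L,B,K)$ and
\begin{gather*}
\delta\asymp n^{-\frac1{d\kappa_3}},\qquad
h\asymp n^{-\frac{2p(2p+1)}d-\frac{10\kappa_1+2\kappa_2}{d\kappa_3}},\qquad
M\asymp n^{\frac{2p}d},\\
W\asymp n^{\frac{p(2p+1)(D+2)}d+\frac{(20+7D)\kappa_1+4\kappa_2}{2d\kappa_3}}\log^{D/2+1}n,\qquad L\asymp\log n,\\
B\asymp n^{\left(\frac{2p(2p+1)}d+\frac{10\kappa_1+2\kappa_2}{d\kappa_3}\right)\vee\frac{(3\kappa_1)\vee1}{d\kappa_3}}\sqrt{\log n},\qquad
K\asymp n^{\frac{(3\kappa_1)\vee1}{d\kappa_3}}\sqrt{\log n}.
\end{gather*}
There is an $n_0$ such that, for $n\ge n_0$ and $\xi\in(0,1)$, the estimator $\hv=\hv_n$ satisfies
\begin{equation}\label{eq:main}
\fW_p\Big(\pd,\sT_M\big(\hP_{1-\delta}(\hv)\big)\Big)\lesssim n^{-1/d}+n^{-\frac1{2p}}\log^{\frac1{2p}}(1/\xi)
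\end{equation}
with probability at least $1-\xi$. The same is true of $\hv=\hvmc$ when
\[
m\asymp n^{\frac{p(2p+1)(D+6)}d+\frac{(24+7D)\kappa_1+4\kappa_2+4((6\kappa_1)\vee2)}{2d\kappa_3}}\log^2n\,\big(\log^{D/2+3}n+\log(1/\xi)\big).
\]
\end{theorem}

\paragraph{Network and Monte Carlo Scaling}
The constants hidden in these choices may be arbitrary, and the proof uses the exponents only through a few inequalities. Put
\[
\theta=n^{-p(2p+1)/d},\qquad \Lambda=\delta^{-\kappa_1},\qquad G=\Lambda^4\delta^{-\kappa_2}.
\]
Here $\theta$ is the accuracy that we shall need in KL divergence. In this notation $h\asymp\theta^2(\Lambda G)^{-2}$, $W\asymp\theta^{-(D+2)}\Lambda^{10+7D/2}\delta^{-2\kappa_2}\log^{D/2+1}n$, and $m\asymp\theta^{-4}\Lambda^2K^4W\big(\log^2n+\log(1/\xi)/\log^{D/2+1}n\big)$. Also $B\gtrsim1/h$. Hence
\begin{gather}
G^2h\lesssim\theta,\qquad W\gtrsim\theta^{-1}(\Lambda^3/\theta)^{D+1},\qquad B\gtrsim\Lambda^3/\theta,\qquad K\gtrsim\Lambda^3,\label{eq:budget}\\
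m\gtrsim(\Lambda/\theta)^2K^4\big(W\log^2n+\log(1/\xi)\big).\label{eq:m}
\end{gather}

\subsection{Proof Sketch}\label{sec:sketch}
The theorem follows from the five lemmas below. Each assumes the hypotheses of Theorem~\ref{main} and that $n$ is large. They are proved in Appendix~\ref{app:lemmas} and combined in Appendix~\ref{app:main}.

\paragraph{Error Decomposition}
We first reduce the problem to a bound on KL divergence. The law $P_{1-\delta}$ has bounded moments, so the large truncation level $M$ need only multiply a term of second order in the Hellinger distance.

\begin{lemma}\label{lem:decomp}
Let $Q$ be a law on $\Real^D$ with a density, and let $\Delta=\KL(P_{1-\delta}\|Q)$. Then
\[
\fW_p\big(\pemp,\sT_M(Q)\big)\lesssim\delta^{\kappa_3}+\Delta^{1/(2p)}+M\Delta^{1/p}.
\]
\end{lemma}

\paragraph{Discretization Error}
We can move from $P_{t_k}$ to $P_{t_{k+1}}$ exactly by forming $rX_{t_k}+cX_1+s_k\zeta_k$ with suitable scalars $r$ and $c$. Given $X_{t_k}$, this is a Gaussian mixture whose centers spread over a distance of order $h$, against noise of order $\sqrt h$. Replacing it by the Gaussian with the same mean costs order $h^2$ in KL divergence, and that Gaussian is almost the sampler step with $v=v_\star$.

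\begin{lemma}\label{lem:sampler}
For every $v\in\cV$, \ $\KL\big(P_{1-\delta}\|\hP_{1-\delta}(v)\big)\lesssim G^2h+\Lambda\,\cE(v)$.
\end{lemma}

\paragraph{Approximation and Monte Carlo Errors}
It remains to make the excess risk $\cO(\theta/\Lambda)$. For $\hv_n$ it suffices to exhibit one good network. For $\hvmc$ we also need a union bound.

\begin{lemma}\label{lem:approx}
For every sample $x_1,\dots,x_n\in[0,1]^D$, there is a $v_0\in\cV$ with $\cE(v_0)\lesssim\theta/\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:mc}
Given the sample, $\cE(\hvmc)\le\cE(v_0)+\cO(\theta/\Lambda)$ with probability at least $1-\xi/2$.
\end{lemma}

\paragraph{Statistical Error}
The intrinsic dimension enters only through the convergence of the empirical measure. This bound is due to \citet{weed}; we include their argument, which is short on the cube.

\begin{lemma}\label{lem:emp}
With probability at least $1-\xi/2$, \ $\fW_p(\pd,\pemp)\lesssim n^{-1/d}+n^{-\frac1{2p}}\log^{\frac1{2p}}(1/\xi)$.
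\end{lemma}

\section{Conclusion and Discussions}
We have shown that the intrinsic-dimension bound for flow matching can be proved without stochastic calculus or deep approximation theory. The argument also isolates the source of the adaptivity. Lemmas~\ref{lem:decomp}--\ref{lem:mc} hold for every data set in the cube and say that the model reproduces the empirical measure to accuracy $n^{-1/d}$. The rate is then inherited from that measure.

The limitations of the original theorem remain. The constants and the network size depend on $D$, the loss is assumed to be minimized exactly, and the sampler must be stochastic. In our proof the last requirement appears in Lemma~\ref{lem:gauss} below, where the noise must dominate the spread of the mixture.

\appendix
\section*{Appendices}

\section{Omitted Proofs from Section~\ref{sec:sketch}}\label{app:lemmas}
We repeatedly use $\|X_1\|,\|\mu(x,t)\|\le\sqrt D$ and $\|X_t\|\le\sqrt D+\|X_0\|$. The facts (F1)--(F4) are stated in Appendix~\ref{app:facts}.

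\subsection{Error Decomposition}
We combine two standard comparisons: Wasserstein distance with weighted total variation \citep[Theorem~6.15]{villani}, and the latter with Hellinger distance.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
For large $n$ we have $M\ge2\sqrt D$. If $\|x\|>M$, then $\|X_1\|\le\sqrt D\le\|X_1-x\|$, so $\|X_1-T(x)\|\le\|X_1-x\|$ for every $x$. By D~\ref{a2}(c),
\[
\fW_p\big(\pemp,\sT_M(P_{1-\delta})\big)\le\big(\E\|X_1-X_{1-\delta}\|^p\big)^{1/p}\lesssim\delta^{\kappa_3}.
\]
Let $f$ and $\hat f$ be the densities of $P_{1-\delta}$ and $Q$, and put $H=|f^{1/2}-\hat f^{1/2}|$. Then $|f-\hat f|\le2f^{1/2}H+H^2$, and $\int H^2\le\Delta$ by (F1). Couple the two laws so that their common mass $f\wedge\hat f$ stays in place, and apply $T$. Since $\|T(x)\|\le\|x\|\wedge M$, the Cauchy--Schwarz inequality gives
\[
\fW_p^p\big(\sT_M(P_{1-\delta}),\sT_M(Q)\big)\le2^{p-1}\int\|T\|^p\,|f-\hat f|
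\lesssim\big(\E\|X_{1-\delta}\|^{2p}\big)^{1/2}\Delta^{1/2}+M^p\Delta .
\]
The moment is $\cO(1)$. Take $p$-th roots and use the triangle inequality.
\end{proof}

\subsection{Discretization Error}
We start with the classical second-moment computation for Gaussian mixtures \citep[see][]{ingster}.

\begin{lemma}\label{lem:gauss}
Let $U$ be a random vector with $\|U-\E U\|\le\lambda$, independent of $\zeta\sim\cN(0,I_D)$. For $s>0$ and $u\in\Real^D$,
\[
\KL\big(\Law(U+s\zeta)\,\|\,\cN(u,s^2I_D)\big)\le\frac{\|\E U-u\|^2}{2s^2}+\frac{\lambda^4}{2s^4}.
\]
\end{lemma}
\begin{proof}
By translation and scaling, assume $\E U=0$ and $s=1$. Relative to $\cN(0,I_D)$, the two laws have densities $f(x)=\E e^{\langle x,U\rangle-\|U\|^2/2}$ and $e^{\langle x,u\rangle-\|u\|^2/2}$. The divergence thus equals $\E\log f(U+\zeta)+\|u\|^2/2$. Let $U'$ be an independent copy of $U$. By Jensen's inequality,
\[
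\E\log f(U+\zeta)\le\log\E f(U+\zeta)=\log\E f(\zeta)^2=\log\E e^{\langle U,U'\rangle}\le\lambda^4/2 .
\]
The last step is (F3), as $\langle U,U'\rangle$ has mean zero and absolute value at most $\lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Fix $k$, write $t=t_k$, and drop the subscripts $k$ and $t$ from the coefficients. By \eqref{eq:budget}, $Gh\to0$.

\emph{The sampler step.} By \eqref{eq:ab}, $b=(a-1)w+\gamma$. Also $\gamma\lesssim\Lambda^2$ and $\dot\gamma=-2\gamma w$. So D~\ref{a2} shows that $b$ is Lipschitz with constant $\cO(\Lambda\delta^{-\kappa_2}+\Lambda^3)=\cO(G)$. Since $|b|\lesssim\Lambda$,
\begin{equation}\label{eq:taylor1}
A=1-hb+\cO(Gh^2),\qquad q=h+\cO(\Lambda h^2),\qquad s^2=\sigma^2h+\cO(\Lambda h^2).
\end{equation}

\emph{The exact step.} Define $r>0$ and $c$ by
\[
r^2\beta_t^2+s^2=\beta_{t+h}^2,\qquad r\alpha_t+c=\alpha_{t+h}.
\]
This is possible because $r^2=\exp\big(2\int_t^{t+h}w_u\,\diff u\big)-s^2/\beta_t^2=1+2h(w-\gamma)+\cO(\Lambda^3h^2)$ is close to $1$. For an independent $\zeta\sim\cN(0,I_D)$,
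\begin{equation}\label{eq:exact}
rX_t+cX_1+s\zeta=\alpha_{t+h}X_1+(r\beta_tX_0+s\zeta)\sim P_{t+h}.
\end{equation}
We have $\dot\alpha=g+\alpha w=\cO(\Lambda)$ and $\ddot\alpha=\dot g+\dot\alpha w+\alpha\dot w=\cO(\Lambda^2)$. Expanding the square root and $\alpha_{t+h}$ gives
\begin{equation}\label{eq:taylor2}
r=1+h(w-\gamma)+\cO(Gh^2),\qquad c=h(g+\gamma\alpha)+\cO(Gh^2).
\end{equation}

\emph{Comparison.} The identities \eqref{eq:ab} say precisely that the first-order terms in \eqref{eq:taylor1} and \eqref{eq:taylor2} match:
\[
r=A+qaw+\cO(Gh^2),\qquad c=qag+\cO(Gh^2).
\]
Condition on $X_t=x$. The left side of \eqref{eq:exact} is then $U+s\zeta$ with $U=rx+cX_1$. By \eqref{eq:vstar}, the conditional mean of $U$ is
\[
rx+c\,\mu(x,t)=Ax+qa\,v_\star(x,t)+\cO\big(Gh^2(1+\|x\|)\big),
\]
and $U$ lies within $|c|\sqrt D\lesssim\Lambda^2h$ of this mean. The sampler step from $x$ has law $\cN(Ax+qa\,v(x,t),s^2I_D)$. As $s^2\asymp h$ and $q^2a^2\lesssim\Lambda h^2$, Lemma~\ref{lem:gauss} bounds the divergence between the two steps by a constant times
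\[
\Lambda h\,\|v(x,t)-v_\star(x,t)\|^2+G^2h^3(1+\|x\|)^2+\Lambda^8h^2 .
\]
Averaging over $x\sim P_t$, and using \eqref{eq:exact} and the chain rule (F2), we obtain
\[
\KL\big(P_{t+h}\|\hP_{t+h}(v)\big)\le\KL\big(P_t\|\hP_t(v)\big)+\cO\Big(\Lambda h\,\E\|v(X_t,t)-v_\star(X_t,t)\|^2+G^2h^2\Big).
\]
Sum over the $N\le1/h$ steps, starting from $P_0=\hP_0(v)$.
\end{proof}

\subsection{Approximation Error}
Our network is the simplicial interpolant used by \citet[Proposition~1]{yarotsky}. We describe it by randomized rounding, as is customary for the extension of \citet{lovasz}, which avoids any discussion of triangulations.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
\emph{Regularity.} We claim that, for $z=(x,t)$ in the strip $\Real^D\times[0,1-\delta]$,
\begin{equation}\label{eq:lip}
\|v_\star(z)\|+\|\nabla_zv_\star(z)\|\lesssim\Lambda(1+\|x\|).
\end{equation}
By Bayes' rule, $\mu=\sum_i\pi_ix_i$, with probabilities $\pi_i\propto e^{\phi_i}$ and $\phi_i=\alpha\beta^{-2}\langle x,x_i\rangle-\tfrac12\alpha^2\beta^{-2}\|x_i\|^2$. Every partial derivative therefore satisfies $\partial\mu=\sum_i\pi_i(x_i-\mu)\,\partial\phi_i$. In view of \eqref{eq:vstar} and the bounds on $w,\dot w,g,\dot g$, it is enough to show $\|g\nabla_z\phi_i\|\lesssim\Lambda(1+\|x\|)$. Now
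\[
g\,\partial_t\phi_i=g\,\partial_t\Big(\frac{\alpha}{\beta^2}\Big)\langle x,x_i\rangle-\frac{\alpha g^2}{\beta^2}\|x_i\|^2,
\qquad
g\,\nabla_x\phi_i=\frac{\alpha g}{\beta^2}\,x_i .
\]
The first two coefficients are $\cO(\Lambda)$ by D~\ref{a2}(a). So is the third, because $|g|\le g^2+1/|g|$ and $\alpha/(\beta^2|g|)=2|a-1|/\sigma^2$. This proves \eqref{eq:lip}.

\emph{Construction.} Let $R=\log n$. Choose a mesh $\rho\asymp(\theta/\Lambda^3)^{1/2}$ such that $(1-\delta)/\rho$ is an integer, and let
\[
\cG=\rho\mathbb Z^{D+1}\cap\big([-R,R]^D\times[0,1-\delta]\big).
\]
With a single $\omega$ uniform on $[0,1)$, round each $z\in\Real^{D+1}$ to the lattice point $[z]$ with coordinates $\rho\lfloor z_i/\rho+\omega\rfloor$. For a lattice point $y$ and $u=(z-y)/\rho$, we have $[z]=y$ exactly when $-u_i\le\omega<1-u_i$ for all $i$. This event has probability
\[
\psi(u)=\Big(1-\max_i(u_i)_+-\max_i(-u_i)_+\Big)_+ .
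\]
Define
\begin{equation}\label{eq:v0}
v_0(z)=\sum_{y\in\cG}v_\star(y)\,\psi\Big(\frac{z-y}\rho\Big)=\E_\omega\Big(v_\star([z])\,\one\{[z]\in\cG\}\Big).
\end{equation}

\emph{Size.} For nonnegative numbers, $\max(u,u')=u_++(u'-u)_+$. Hence $\psi$ is a fixed ReLU network that depends only on $D$. The sum in \eqref{eq:v0} runs $|\cG|\lesssim R^D\rho^{-(D+1)}$ copies of it in parallel, so $v_0$ has depth $\cO(1)=o(L)$ and layers of width $\cO(|\cG|)$. By \eqref{eq:budget}, its number of weights, zeros included, is
\[
\cO(|\cG|^2)=\cO\big(R^{2D}(\Lambda^3/\theta)^{D+1}\big)=\cO(R^{2D}\theta W)=o(W).
\]
By \eqref{eq:lip}, its parameters are $\cO(R/\rho+\Lambda R)=o(B)$. The expectation in \eqref{eq:v0} shows that its output is everywhere $\cO(\Lambda R)=o(K)$. Thus $v_0\in\cV$ for large $n$.

\emph{Error.} If $z=(x,t)$ is in the strip, then so is $[z]$, and $\|[z]-z\|_\infty\le\rho\le1$. In particular $[z]\in\cG$ when $\|x\|\le R-1$. By \eqref{eq:lip} and \eqref{eq:v0},
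\[
\|v_0(z)-v_\star(z)\|\lesssim\Lambda(1+\|x\|)\big(\rho+\one\{\|x\|>R-1\}\big).
\]
The Gaussian tail of $X_t$ now gives $\cE(v_0)\lesssim\Lambda^2(\rho^2+e^{-R^2/4})\lesssim\theta/\Lambda$.
\end{proof}

\subsection{Monte Carlo Error}
This is the usual bracketing argument for a class that is Lipschitz in its parameters \citep[Example~19.7]{vaart}, with the usual layer-by-layer perturbation bound \citep[e.g.,][]{schmidt}.

\begin{proof}[Proof of Lemma~\ref{lem:mc}]
Consider the function of $(X_0,X_1)$ given by
\[
\ell_v=h\sum_{k<N}\Big(\|v(X_{t_k},t_k)\|^2-2\big\langle v(X_{t_k},t_k),\dot X_{t_k}\big\rangle\Big).
\]
The estimator $\hv=\hvmc$ minimizes $\E_m\ell_v$, and $\E\ell_v-\cE(v)$ does not depend on $v$. Put $F=1+\|X_0\|$. Then $\|\dot X_t\|\lesssim\Lambda F\lesssim KF$, so $|\ell_v|\lesssim K^2F$ for all $v\in\cV$.

Suppose that $v,v'\in\cV$ have the same architecture and that their parameters differ entrywise by at most $\eta$. Let $\Gamma=2WB$. By induction on $j$, at the input $(X_t,t)$ the outputs of their $j$-th layers are entrywise at most $\Gamma^jF$ in size and differ by at most $j\eta\Gamma^jF$. With $\eta=\theta/(\Lambda KL\Gamma^L)$, it follows that
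\begin{equation}\label{eq:cell}
|\ell_v-\ell_{v'}|\lesssim KF\cdot L\eta\Gamma^LF=F^2\theta/\Lambda .
\end{equation}
There are at most $(W+1)^L$ architectures, each with at most $2W$ parameters. So $\cV$ splits into $J\le(W+1)^L(1+2B/\eta)^{2W}$ cells within which \eqref{eq:cell} holds. Since $L\lesssim\log n$ and $W,B,K,\Lambda,1/\theta$ are at most polynomial in $n$, we have $\log J\lesssim W\log^2n$.

For a cell $C$, let $\ell_C=\inf_{v\in C}\ell_v$. This is measurable, being an infimum of continuous functions. The functions $\ell_C$ and $\ell_{v_0}$ are all $\cO(K^2F)$, and $F$ is sub-Gaussian. By (F3), a union bound and \eqref{eq:m}, with probability at least $1-\xi/2$ each of these $J+1$ functions $\ell$ satisfies
\[
|\E_m\ell-\E\ell|\lesssim K^2\sqrt{\frac{W\log^2n+\log(1/\xi)}m}\lesssim\frac\theta\Lambda .
\]
On this event, let $C$ be the cell of $\hv$, and write $\approx$ for equality up to $\cO(\theta/\Lambda)$. Using \eqref{eq:cell} in the first step,
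\[
\E\ell_{\hv}\approx\E\ell_C\approx\E_m\ell_C\le\E_m\ell_{\hv}\le\E_m\ell_{v_0}\approx\E\ell_{v_0}.\qedhere
\]
\end{proof}

\subsection{Statistical Error}
\begin{proof}[Proof of Lemma~\ref{lem:emp}, following \citet{weed}]
Let $S_j=\sum_I|\pd(I)-\pemp(I)|$, where $I$ runs over the partition of $[0,1]^D$ into dyadic cubes of side $2^{-j}$. Note that $S_j$ is nondecreasing in $j$. Choose $j_1$ with $2^{j_1}\asymp n^{1/d}$. For $j=j_1,\dots,0$ in turn, match as much of the still unmatched mass of the two measures as possible within each cube of level $j$. The mass left after level $j$ is $S_j/2$, and mass matched at level $j$ moves at most $2^{-j}\sqrt D$. Hence
\[
\fW_p^p(\pd,\pemp)\lesssim2^{-j_1p}+\sum_{j=1}^{j_1}2^{-jp}S_j .
\]
Put $\lambda=dp/(d-2p)$. Some $s\in(2p,d)$ satisfies the condition in Definition~\ref{def:dim}, and $sp/(s-2p)>\lambda$. Therefore $\sN_\epsilon(\pd,\epsilon^\lambda)\le\epsilon^{-d}$ for small $\epsilon$. For large $j$, it follows that $\cO(2^{jd})$ cubes of level $j$ carry all but $2^{-j\lambda}$ of the mass of $\pd$. Bound $\E|\pd(I)-\pemp(I)|$ by $\sqrt{\pd(I)/n}$ on these cubes and by $2\pd(I)$ on the others. By the Cauchy--Schwarz inequality,
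\[
\E S_j\lesssim2^{jd/2}n^{-1/2}+2^{-j\lambda}.
\]
At a level $j_0$ with $2^{-j_0\lambda}\asymp n^{-p/d}$, both terms are of order $n^{-p/d}$. Monotonicity then gives $\E S_j\le\E S_{j\vee j_0}\lesssim2^{jd/2}n^{-1/2}+n^{-p/d}$ for every $j$. Summing the geometric series, with $d>2p$, yields $\E\fW_p^p(\pd,\pemp)\lesssim n^{-p/d}$.

Changing one observation reroutes mass $1/n$ in a coupling, and so changes $\fW_p^p(\pd,\pemp)$ by at most $D^{p/2}/n$. By (F4), $\fW_p^p(\pd,\pemp)\lesssim n^{-p/d}+\sqrt{\log(2/\xi)/n}$ with probability at least $1-\xi/2$. Use $n^{-1/2}\le n^{-p/d}$ and take $p$-th roots.
\end{proof}

\section{Proof of the Main Result}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{main}]
Since $\hv_n$ minimizes $\cE$ over $\cV$, Lemma~\ref{lem:approx} gives $\cE(\hv_n)\lesssim\theta/\Lambda$. By Lemma~\ref{lem:mc}, the same bound holds for $\hvmc$ with probability at least $1-\xi/2$. For either estimator $\hv$, Lemma~\ref{lem:sampler} and \eqref{eq:budget} then give $\KL(P_{1-\delta}\|\hP_{1-\delta}(\hv))\lesssim\theta$. As $\theta^{1/p}=n^{-(2p+1)/d}$, Lemma~\ref{lem:decomp} yields
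\[
\fW_p\Big(\pemp,\sT_M\big(\hP_{1-\delta}(\hv)\big)\Big)\lesssim n^{-1/d}+n^{-(2p+1)/(2d)}+n^{2p/d}\,n^{-(2p+1)/d}\lesssim n^{-1/d}.
\]
Lemma~\ref{lem:emp}, the triangle inequality and a union bound now give \eqref{eq:main}.
\end{proof}

\section{Supporting Results from the Literature}\label{app:facts}
For (F1) see \citet[Chapter~2]{tsybakov}, for (F2) see \citet[Chapter~2]{polyanskiy}, and for (F3) and (F4) see \citet[Chapters~2 and~6]{boucheron}.
\begin{itemize}
\item[(F1)] If $\nu,\nu'$ have densities $f,\hat f$, then $\int(f^{1/2}-\hat f^{1/2})^2\le\KL(\nu\|\nu')$.
\item[(F2)] \emph{Chain rule and data processing.} For laws $\nu,\nu'$ and Markov kernels $\mathsf P,\mathsf Q$ on $\Real^D$,
\[
\KL(\nu\mathsf P\|\nu'\mathsf Q)\le\KL(\nu\|\nu')+\int\KL\big(\mathsf P(x,\cdot)\|\mathsf Q(x,\cdot)\big)\,\nu(\diff x).
\]
\item[(F3)] \emph{Hoeffding's lemma and inequality.} If $\E Y=0$ and $|Y|\le\lambda$, then $\log\E e^Y\le\lambda^2/2$. If $Y_1,\dots,Y_m$ are i.i.d.\ with $\E e^{Y_1^2/\lambda^2}\le2$, then for $u>0$ we have $|m^{-1}\sum_jY_j-\E Y_1|\le C\lambda\sqrt{u/m}$ with probability at least $1-2e^{-u}$, where $C$ is an absolute constant.
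\item[(F4)] \emph{Bounded differences.} Let $Y$ be a function of $n$ independent variables that changes by at most $\lambda$ when any one of them is changed. Then for $u>0$ we have $Y\le\E Y+\lambda\sqrt{nu/2}$ with probability at least $1-e^{-u}$.
\end{itemize}

\end{document}
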